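\documentclass[a4paper,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sub}{\mathfrak{v}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A subgradient method for unknown non-separable penalties]
{A subgradient method with constant step-size for composite optimization with an unknown non-separable penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

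\begin{abstract}
Scagliotti and Colli Franzone proved that a subgradient method with constant step-size converges linearly on strongly convex $\ell_1$-composite objectives, and asked about penalties of the form $|Ax|_1$. We treat all penalties $\sum_j\psi_j(\ip{a_j}{x})$ where the $\psi_j$ are convex and Lipschitz, and the $a_j$ are the rows of an integer matrix whose rows and columns have bounded $\ell_1$-norm. The matrix and the functions $\psi_j$ are unknown: the method only sees arbitrary subgradients of the whole objective. With a constant step-size and one batch of polylogarithmically many subgradients per iteration, it converges linearly with high probability, at a rate independent of the dimension. An accelerated version reaches relative accuracy $\eps$ in $\R^n$ with $\sqrt\kappa\,\mathrm{polylog}(n\kappa/\eps)$ subgradients, where $\kappa$ is the condition number of the smooth term. When the $\psi_j$ are multiples of the absolute value, $O(\sqrt\kappa\log(1/\eps)+\log n)$ subgradients suffice.
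\end{abstract}

\maketitle

\section*{Introduction}
We study the minimization of composite functions $f:\R^n\to\R$ of the form
\begin{equation}\label{eq:f}
f(x)=g(x)+\psi(x),\qquad \psi(x)=\sum_{j=1}^m\psi_j(\ip{a_j}{x}),
\end{equation}
where $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and each $\psi_j:\R\to\R$ is convex and $G$-Lipschitz. We write $A$ for the matrix with rows $a_j$, $x^*$ for the minimizer, and $\kappa=L/\mu$. As for the classical subgradient method, the objective is accessed through an oracle that returns an unspecified element $\sub(x)\in\partial f(x)$. The two summands cannot be queried separately.

With a constant step-size, the classical method in general oscillates around the points of non-differentiability. Scagliotti and Colli Franzone \cite[Theorem~2.1]{SCF} showed how to prevent this when $\psi(x)=\gamma|x|_1$. They follow the subgradient of minimal norm with step-size $1/L$, give a special treatment to the components that change sign, and prove that $f(x^k)-f(x^*)$ contracts by the factor $(1+1/\kappa)^{-1}$. The same rate is proved for their momentum variant. The argument needs the penalty to be separable and its kinks to be known, and the case $|Ax|_1$ is posed as a problem in the Conclusions of \cite{SCF}.

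If $\nabla g$ and the proximal operator of $\psi$ are given, the situation is well understood. The exact rate of the forward-backward method is computed in \cite{THG}, its accelerated versions need $O(\sqrt\kappa\log(1/\eps))$ iterations to reach relative accuracy $\eps$ (see \cite{N13,Beck}), and an exactly optimal method is given in \cite{UTDT}. The known global bounds are much weaker when $\psi$ is seen only through subgradients. Gradient sliding \cite{Lan} requires separate oracles, and a number of subgradients of $\psi$ of order $1/\eps$. Cutting-plane methods \cite{NY} need $O(n\log(1/\eps))$ calls, and the method of \cite{DJLPY} makes a number of calls to the individual summands that is nearly linear in their total dimension. The nearly linear convergence in \cite{DJ} is local. Closest to our setting are the bundle-level methods for objectives with $k$ unknown smooth pieces, due to Zhang and Sra \cite{ZS} and to Lin and Zhang \cite{LZ}. The latter needs $O(k\sqrt\kappa\log(1/\eps))$ calls, but already the $\ell_1$-norm has $k=2^n$ pieces.

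We assume that $A$ has integer entries, and that its rows and columns have $\ell_1$-norm at most $d$. Real weights on the rows are allowed, since they can be absorbed in the $\psi_j$. The setting of \cite{SCF} has $d=1$. Other examples are the anisotropic total variation of images ($d=4$), the fused lasso on any graph of maximal degree $D$ ($d=D+1$), penalties on $k$-th differences ($d=2^k$), and sums of these. Neither $A$ nor the $\psi_j$ are known to the method, and the $\psi_j$ may have infinitely many kinks. For every fixed $d$ we obtain the following results, which hold with high probability.
\begin{itemize}
\item A method with constant step-size $h=c/L$ converges with the linear rate $1-c'/\kappa$, where $c,c'>0$ depend only on $d$. Each iteration queries a single batch of polylogarithmically many points (Theorem~\ref{thm:lin}).
\item Its accelerated version uses in total $\sqrt\kappa\,\mathrm{polylog}(n\kappa/\eps)$ subgradients. The constant $G$ enters only through logarithms, and the smallest singular value of $A$ does not enter at all (Theorem~\ref{thm:acc}).
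\item If $\psi_j=\gamma_j|\cdot|$, as in the problem posed in \cite{SCF}, then $\sqrt\kappa\log(16/\eps)+O(\log 2n)$ subgradients suffice (Theorem~\ref{thm:abs}).
\end{itemize}
We are not aware of an earlier bound for such non-separable penalties, in this oracle model, that is polylogarithmic in both $n$ and $1/\eps$. The factor $\sqrt\kappa$ is unavoidable, and some restriction on $A$ is necessary (Remark~\ref{rem:lower}). Our results count oracle calls. The constants grow very rapidly with $d$, each iteration solves auxiliary problems (Remark~\ref{rem:comp}), and we make no claim of practical efficiency.

Several ingredients come from earlier work. Perturbing many variables at once to estimate sparse derivatives goes back to \cite{CPR,PT}, and piecewise linear sums of ridge functions are recovered from gradients in \cite{MSDH}. It is classical that finite differences isolate one term of a sum of ridge functions up to a polynomial (see \cite{DS,Pin}). Piecewise linear approximations at geometric scales are used in \cite{HS}. The principle that a model which is correct up to a constant dilation gives linear convergence underlies the iterative refinement of \cite{AKPS}. The acceleration follows the inexact proximal point schemes of \cite{Gul,LMH}. The main new step is Lemma~\ref{lem:key}: although the $\psi_j$ cannot in general be identified, \emph{every} model that fits the data on a few geometric grids is correct up to a dilation by $2$.

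Section~\ref{sec:prel} contains this lemma and the sampling procedure that produces the data. In Section~\ref{sec:method} we introduce the method and prove its linear convergence, and in Section~\ref{sec:acc} we accelerate it.

\section{Preliminary results}\label{sec:prel}
We fix an integer $d\geq1$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. For $I\subset\{1,\dots,n\}$ we write $u_I=(u_i)_{i\in I}$.

\begin{defn}\label{def:local}
An integer matrix $B$ with $n$ columns and non-zero rows $b_j$ is \emph{$d$-local} if each of its rows and columns has $\ell_1$-norm at most $d$. We denote by $N_i(B)$ the union of $\{i\}$ and of the supports of the rows whose $i$-th entry is non-zero.
\end{defn}

We have $|N_i(B)|\leq d^2$, and $l\in N_i(B)$ if and only if $i\in N_l(B)$. Throughout the paper $f$ is as in \eqref{eq:f} and $A$ is $d$-local. In particular, $\psi$ is $dnG$-Lipschitz. The algorithms know $n,d,L,\mu,G$, an initial point $x^0$, and a positive number $\Delta\geq f(x^0)-f(x^*)$. By strong convexity one can take $\Delta=|\sub(x^0)|_2^2/(2\mu)$, unless $\sub(x^0)=0$.

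\begin{defn}\label{def:model}
A \emph{model} consists of a $d$-local matrix $B$, a vector $v\in\R^n$, and a non-decreasing function $\varphi_j:\R\to[-G,G]$ for each row $b_j$. Its \emph{field} and its \emph{potential} are
\[
F(u)=v+\sum_j\varphi_j(\ip{b_j}{u})\,b_j,\qquad
\Psi(u)=\ip vu+\sum_j\int_0^{\ip{b_j}{u}}\varphi_j(s)\,ds .
\]
The \emph{true model at $x$} has $B=A$, $v=\nabla g(x)$ and $\varphi_j(s)=\psi_j'(\ip{a_j}{x}+s)$, where $\psi_j'$ is the right derivative.
\end{defn}

The potential is convex, $\Psi(u)=\int_0^1\ip{F(\lambda u)}{u}\,d\lambda$, and $F_i(u)$ depends only on $u_{N_i(B)}$. For the true model at $x$ we have
\begin{equation}\label{eq:true}
\Psi(u)\leq f(x+u)-f(x)\leq\Psi(u)+\frac L2|u|_2^2 .
\end{equation}

We set $r=2d$ and begin with an elementary fact about polynomials.

\begin{lemma}\label{lem:mean}
There exists $\nu=\nu(d)\in(0,1/2]$ with the following property. If $S\subset[1/2,1]$ is finite and every point of $[1/2,1]$ is within distance $\nu$ of $S$, then every polynomial $P$ of degree less than $r$ satisfies
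\[
\min_SP\leq2\int_{1/2}^1P(\lambda)\,d\lambda .
\]
\end{lemma}

\begin{proof}
The claim is trivial for constants. Otherwise we may assume that $P$ has zero mean on $[1/2,1]$ and that $\max_{[1/2,1]}|P|=1$. These polynomials form a compact set, and each has a negative minimum. Hence they all satisfy $\min P\leq-c$ and $|P'|\leq C$ on $[1/2,1]$. It suffices to take $\nu=\min\{c/C,1/2\}$.
\end{proof}

We fix an integer $J\geq\max\{2rd,2/\nu\}$, and we define
\[
Q=(d^2)!,\qquad \Sigma=\tfrac1Q\Z\cap[-J-rd,\,J+rd].
\]
The finite set $\Sigma$ depends only on $d$. Two models with fields $F,\tilde F$ are called \emph{$\Lambda$-close at scale $\tau$} if
\begin{equation}\label{eq:close}
|F(\tau z)-\tilde F(\tau z)|_\infty\leq\Lambda\tau\qquad\forall z\in\Sigma^n .
\end{equation}

To compare two models, with matrices $B$ and $\tilde B$, we merge parallel rows. Let $\mathcal R$ contain one primitive integer vector for each line spanned by a row of $B$ or of $\tilde B$. Then
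\begin{equation}\label{eq:R}
|a|_1\leq d\quad\forall a\in\mathcal R,\qquad
\sum_{a\in\mathcal R}|a_i|\leq2d\quad\forall i,\qquad |\mathcal R|\leq2dn ,
\end{equation}
where, for $a\in\mathcal R$, the symbol $a_i$ denotes the $i$-th component. Let $\chi_a(s)=\sum k_j\varphi_j(k_js)$, the sum being over the rows of $B$ of the form $b_j=k_ja$ with $k_j\in\Z$. We define $\tilde\chi_a$ in the same way. Both functions are non-decreasing and bounded in absolute value by $dG$, and
\begin{equation}\label{eq:diff}
F(u)-\tilde F(u)=v-\tilde v+\sum_{a\in\mathcal R}\theta_a(\ip au)\,a,
\qquad\theta_a:=\chi_a-\tilde\chi_a .
\end{equation}
The functions $\theta_a$ need not be small, even where $F=\tilde F$. For instance,
\[
(u_1+u_2)^2+(u_1-u_2)^2=2u_1^2+2u_2^2 .
\]
However, their differences of high order are small. We write $D_\tau\theta(s)=\theta(s+\tau)-\theta(s)$.

\begin{lemma}\label{lem:diff}
If two models are $\Lambda$-close at scale $\tau$, then $|D_\tau^r\theta_a(k\tau)|\leq2^r\Lambda\tau$ for every $a\in\mathcal R$ and every integer $k$ with $|k|\leq J$.
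\end{lemma}

\begin{proof}
Choose $i$ with $a_i\neq0$, and set $w^0=e_i/a_i$. By \eqref{eq:R}, at most $r-1$ vectors $b\in\mathcal R\setminus\{a\}$ have $b_i\neq0$. Such a $b$ is not parallel to $a$, so that $a_lb_{l'}-a_{l'}b_l\neq0$ for some $l,l'$. This integer has absolute value at most $d^2$, hence it divides $Q$. The vector
\[
w=\frac{b_{l'}e_l-b_le_{l'}}{a_lb_{l'}-a_{l'}b_l}
\]
therefore belongs to $\frac1Q\Z^n$, and it satisfies $|w|_\infty\leq d$, $\ip aw=1$ and $\ip bw=0$. We list these vectors, one for each $b$, and we add copies of $w^0$ to obtain a list $w^1,\dots,w^r$.

Apply to $F_i-\tilde F_i$ the successive differences with increments $\tau w^1,\dots,\tau w^r$, and evaluate at $k\tau w^0$. In \eqref{eq:diff} this cancels the constant and all the terms with $b\neq a$, and leaves $a_iD_\tau^r\theta_a(k\tau)$. The $2^r$ points involved belong to $\tau\Sigma^n$. Since $|a_i|\geq1$, the claim follows from \eqref{eq:close}.
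\end{proof}

The next result is the basis of the convergence analysis.

\begin{lemma}\label{lem:key}
Let $T=\{\tau_0,2\tau_0,4\tau_0,\dots,\rho\}$. Suppose that two models, with potentials $\Psi$ and $\tilde\Psi$, are $\Lambda$-close at every scale $\tau\in T$. Then, whenever $|u|_2\leq\rho$,
\begin{equation}\label{eq:key}
2\Psi(u/2)\leq\tilde\Psi(u)+C\Lambda|u|_2^2+Cn\tau_0(G+\Lambda\tau_0).
\end{equation}
\end{lemma}

\begin{remark}
The hypothesis is symmetric, so that $\Psi$ and $\tilde\Psi$ can be exchanged. The dilation is essential, because the two models can place a steep kink at different positions between consecutive grid points. Thanks to it, $G$ multiplies only the finest scale $\tau_0$.
\end{remark}

\begin{proof}
We write $N_i=N_i(B)\cup N_i(\tilde B)$, so that $|N_i|\leq2d^2$.

\textbf{Step 1: polynomial approximation.}
For $a\in\mathcal R$ and $\tau\in T$, let $P_{a,\tau}$ be the polynomial of degree less than $r$ that interpolates $\theta_a$ at $0,\tau,\dots,(r-1)\tau$. The sequence $k\mapsto(\theta_a-P_{a,\tau})(k\tau)$ vanishes at $r$ consecutive integers, and its $r$-th differences are bounded by Lemma~\ref{lem:diff}. Solving the recurrence forward and backward, we obtain
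\begin{equation}\label{eq:poly}
|\theta_a(k\tau)-P_{a,\tau}(k\tau)|\leq C\Lambda\tau\qquad\text{for }k\in\Z,\ |k|\leq J .
\end{equation}
If $\tau,2\tau\in T$, it follows that $|P_{a,\tau}-P_{a,2\tau}|\leq C\Lambda\tau$ at the nodes $0,2\tau,\dots,2(r-1)\tau$. By Lagrange interpolation, a bound of the same form holds on $[-J\tau,J\tau]$. Summing a geometric series, for $\tau\leq\sigma$ in $T$ we get
\begin{equation}\label{eq:scales}
|P_{a,\tau}(s)-P_{a,\sigma}(s)|\leq C\Lambda\sigma\qquad\text{for }|s|\leq J\tau .
\end{equation}
For $\sigma\in T$, consider
\[
\Pi_{i,\sigma}(u)=v_i-\tilde v_i+\sum_{a\in\mathcal R}a_iP_{a,\sigma}(\ip au).
\]
This is a polynomial of degree less than $r$ in the variables $u_{N_i}$. If $u\in\sigma\{0,\dots,r-1\}^n$, then $\ip au/\sigma$ is an integer of absolute value at most $dr\leq J$. Hence \eqref{eq:close}, \eqref{eq:R}, \eqref{eq:diff} and \eqref{eq:poly} give $|\Pi_{i,\sigma}(u)|\leq C\Lambda\sigma$ on this grid. Interpolating in each of the at most $2d^2$ variables, we deduce that
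\begin{equation}\label{eq:cancel}
|\Pi_{i,\sigma}(u)|\leq C\Lambda\sigma\qquad\text{whenever }|u_{N_i}|_\infty\leq J\sigma .
\end{equation}

\textbf{Step 2: the polynomials cancel in the sum.}
Fix $u$ with $|u|_2\leq\rho$, and set $s_a=\ip au$. Let $\tau_a$ and $\sigma_i$ be the smallest elements of $T$ such that, respectively,
\[
|s_a|\leq J\tau_a,\qquad d\,|u_{N_i}|_\infty\leq J\sigma_i .
\]
They exist because $J\geq d$. If $a_i\neq0$, the support of $a$ lies in $N_i$, so that $\tau_a\leq\sigma_i$. Moreover, $\sigma_i\leq|u_{N_i}|_\infty+\tau_0$, by minimality and since $J\geq2d$. We define
\[
\bar P_a=2\int_{1/2}^1P_{a,\tau_a}(\lambda s_a)\,d\lambda .
\]
For a given $i$, we use \eqref{eq:scales} to replace $\tau_a$ by $\sigma_i$ in all the terms with $a_i\neq0$, and we apply \eqref{eq:cancel} at the points $\lambda u$. This gives
\[
\Big|v_i-\tilde v_i+\sum_{a\in\mathcal R}a_i\bar P_a\Big|\leq C\Lambda\sigma_i .
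\]
We multiply by $|u_i|$ and sum over $i$. Each index belongs to at most $2d^2$ of the sets $N_i$, and therefore
\begin{equation}\label{eq:sum}
\ip{v-\tilde v}{u}+\sum_{a\in\mathcal R}s_a\bar P_a\leq C\Lambda\big(|u|_2^2+\tau_0|u|_1\big).
\end{equation}

\textbf{Step 3: monotonicity.}
We claim that, for every $a\in\mathcal R$,
\begin{equation}\label{eq:row}
s_a\chi_a(s_a/2)-s_a\tilde\chi_a(s_a)\leq s_a\bar P_a+C\Lambda s_a^2+CG|s_a|\,\mathbf 1_{\{|s_a|\leq J\tau_0\}} .
\end{equation}
If $\tau_a=\tau_0$, the bound $|\theta_a|\leq2dG$ and Lagrange interpolation give $|\bar P_a|\leq CG$, and \eqref{eq:row} follows.

If $\tau_a>\tau_0$, then $\tau_a/|s_a|<2/J\leq\nu$. Hence Lemma~\ref{lem:mean} applies to the set $S=\{\lambda\in[1/2,1]:\lambda s_a\in\tau_a\Z\}$. It provides $\lambda\in S$ such that $s_aP_{a,\tau_a}(\lambda s_a)\leq s_a\bar P_a$. The maps $t\mapsto s_a\chi_a(ts_a)$ and $t\mapsto s_a\tilde\chi_a(ts_a)$ are non-decreasing. Using \eqref{eq:poly} at the grid point $\lambda s_a$, we find
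\[
s_a\chi_a(s_a/2)-s_a\tilde\chi_a(s_a)\leq s_a\theta_a(\lambda s_a)\leq s_a\bar P_a+C\Lambda\tau_a|s_a| .
\]
Since $\tau_a\leq|s_a|$, this proves \eqref{eq:row}.

\textbf{Step 4: integration.}
By \eqref{eq:R} and the Cauchy--Schwarz inequality, $\sum_as_a^2\leq2d^2|u|_2^2$. Summing \eqref{eq:row} and using \eqref{eq:sum}, we obtain
\[
\ip{F(u/2)-\tilde F(u)}{u}\leq C\Lambda\big(|u|_2^2+\tau_0|u|_1\big)+CG\sum_{a\in\mathcal R}|s_a|\,\mathbf 1_{\{|s_a|\leq J\tau_0\}} .
\]
We apply this inequality to $tu$, divide by $t$, and integrate over $t\in(0,1]$. The left-hand side becomes $2\Psi(u/2)-\tilde\Psi(u)$. On the right-hand side we use
\[
\int_0^1|s_a|\,\mathbf 1_{\{t|s_a|\leq J\tau_0\}}\,dt\leq J\tau_0,\qquad
\tau_0|u|_1\leq|u|_2^2+n\tau_0^2 ,
\]
together with $|\mathcal R|\leq2dn$. This yields \eqref{eq:key}.
\end{proof}

We now explain how to find a model that is close to the true one. The grid $\Sigma^n$ is exponentially large, but each component of a field depends on few variables, so that $O(\log n)$ random points display all the relevant patterns. The difficulty comes from $g$, which may couple all the variables. Moving each of them by about $\tau$ can change $\partial_ig$ by $L\tau\sqrt n$. We use concentration to show that this change is almost the same for all patterns, and we subtract it.

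Fix a Lipschitz function $\zeta:\R\to\R$, depending only on $d$, that takes each value in $\Sigma$ on an interval of positive length. Given a point $x$, a finite set of scales $T\subset(0,\infty)$ and $\delta\in(0,1)$, we draw independent standard Gaussian vectors $\xi^1,\dots,\xi^M\in\R^n$, and we set $Z^l_i=\zeta(\xi^l_i)$. We query the oracle at
\begin{equation}\label{eq:batch}
x\qquad\text{and}\qquad x+\tau Z^l,\quad\tau\in T,\quad 1\leq l\leq M:=\big\lceil C_2\log(2n|T|/\delta)\big\rceil .
\end{equation}
For $|I|\leq2d^2$ and $z\in\Sigma^I$, let $\bar\sub(\tau,I,z)$ be the average of $\sub(x+\tau Z^l)$ over the indexes $l$ with $Z^l_I=z$, or zero if there are none. We define
\[
Y(\tau,I,z)=\sub(x)+\bar\sub(\tau,I,z)-\bar\sub(\tau,I,0).
\]
A model with matrix $\tilde B$ and field $\tilde F$ is \emph{consistent} if
\begin{equation}\label{eq:cons}
|\tilde F_i(\tau z)-Y_i(\tau,I,z)|\leq C_1L\tau,\qquad C_1:=2+2d\max\Sigma,
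\end{equation}
for every $i$, every $\tau\in T$, every $I\supset N_i(\tilde B)$ with $|I|\leq2d^2$, and every $z\in\Sigma^I$. Here $z$ is extended by zero outside $I$.

\begin{lemma}\label{lem:probe}
There exists $C_2=C_2(d)$ with the following property. Let $x$ be a random point that has a density and is independent of $\xi^1,\dots,\xi^M$. With probability at least $1-\delta$, the true model at $x$ is consistent, and every consistent model is $2C_1L$-close to it at every scale in $T$.
\end{lemma}

\begin{proof}
Outside a Lebesgue-null set of points $y$, every $\psi_j$ is differentiable at $\ip{a_j}{y}$. Hence, almost surely,
$\sub(y)=\nabla g(y)+\sum_j\psi_j'(\ip{a_j}{y})a_j$
at all the points \eqref{eq:batch}. From now on we condition on $x$, and we denote by $F$ the field of the true model.

Fix $i$, $\tau\in T$, $I\supset N_i(A)$ with $|I|\leq2d^2$, and $z\in\Sigma^I$. The event $Z^l_I=z$ has probability at least $c$. By Chernoff's inequality, the number $M_z$ of indexes $l$ for which it occurs satisfies $M_z\geq cM$, except with probability $e^{-cM}$. Let $W(z)$ be the average of $\partial_ig(x+\tau Z^l)$ over these indexes. Conditionally on $\xi^1_I,\dots,\xi^M_I$, it is a function of the remaining Gaussian variables with Lipschitz constant at most $L\tau\,\mathrm{Lip}(\zeta)/\sqrt{M_z}$. Its conditional mean is
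\[
\bar W(z)=\mathbb E\,\partial_ig\big(x+\tau(z,Z^1_{I^c})\big).
\]
We recall that a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$ (see \cite[Theorem~5.6]{BLM}). Thus $M_z>0$ and $|W(z)-\bar W(z)|\leq L\tau$, except with probability $3e^{-cM}$. There are at most $n|T|(1+n|\Sigma|)^{2d^2}$ choices of $(i,\tau,I,z)$. If $C_2$ is large enough, these estimates hold simultaneously with probability at least $1-\delta$.

Suppose that this is the case. When $Z^l_I=z$ we have
\[
\sub_i(x+\tau Z^l)=F_i(\tau z)+\partial_ig(x+\tau Z^l)-\partial_ig(x).
\]
Since $\sub(x)=F(0)$, it follows that $Y_i(\tau,I,z)-F_i(\tau z)=W(z)-W(0)$. Moreover,
\[
|\bar W(z)-\bar W(0)|\leq L\tau|z|_2\leq2dL\tau\max\Sigma .
\]
Hence the true model is consistent. Given another consistent model and $z\in\Sigma^n$, we apply \eqref{eq:cons} to both models, with $I=N_i(A)\cup N_i(\tilde B)$ and the pattern $z_I$. This gives $|F_i(\tau z)-\tilde F_i(\tau z)|\leq2C_1L\tau$.
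\end{proof}

\section{Subgradient method and convergence analysis}\label{sec:method}
In \cite{SCF} the oscillations are prevented by re-evaluating the subgradient on the hyperplanes that a step would cross. Here the kinks are unknown, and crossing one of them affects several components. We therefore let a consistent model predict how the subgradient changes along the step. The model locates each kink only up to a factor $2$ in its distance from the current point, and for this reason we take half of the step that it suggests.

We first fix the step-size. Combining \eqref{eq:true} with Lemma~\ref{lem:key}, applied in both directions with $\Lambda=2C_1L$, we find $C_0=C_0(d)\geq1$ with the following property. Set
\begin{equation}\label{eq:h}
h=\frac1{4C_0L},\qquad q=\frac{\mu h}{1+\mu h}\geq\frac c\kappa ,
\end{equation}
and suppose that $T=\{\tau_0,2\tau_0,\dots,\rho\}$ and $\eta$ satisfy
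\begin{equation}\label{eq:tau0}
C_0n\tau_0(G+L\tau_0)\leq\eta .
\end{equation}
Then, on the event of Lemma~\ref{lem:probe}, the potential $\tilde\Psi$ of every consistent model satisfies, for $|u|_2\leq\rho$,
\begin{align}
2\big(f(x+u/2)-f(x)\big)&\leq\tilde\Psi(u)+\frac{|u|_2^2}{4h}+\eta,\label{eq:M1}\\
2\tilde\Psi(u/2)&\leq f(x+u)-f(x)+\frac{|u|_2^2}{4h}+\eta.\label{eq:M2}
\end{align}

In view of Section~\ref{sec:acc}, we formulate the basic step for a regularized objective. For $y\in\R^n$ we define
\[
f_y(x)=f(x)+\frac1{2h}|x-y|_2^2,\qquad p(y)=\arg\min f_y,\qquad\gap_y(x)=f_y(x)-\min f_y .
\]
By strong convexity,
\begin{equation}\label{eq:gapdist}
|x-p(y)|_2^2\leq2h\,\gap_y(x).
\end{equation}
The step is described in Algorithm~\ref{alg:step}. The random shift in its second line makes the choice of the subgradient irrelevant.

\begin{algorithm}[ht]
\caption{$\Step(x,y,E,\eta,\delta)$}\label{alg:step}
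\begin{algorithmic}[1]
\STATE $\rho\gets2\sqrt{hE}$
\STATE draw $x'$ uniformly in the ball with center $x$ and radius $\eta/(8dnG+8\rho/h)$
\STATE $\tau_0\gets$ the largest of $\rho,\rho/2,\rho/4,\dots$ that satisfies \eqref{eq:tau0}; \ $T\gets\{\tau_0,2\tau_0,\dots,\rho\}$
\STATE query the batch \eqref{eq:batch} centered at $x'$
\STATE $\tilde\Psi\gets$ the potential of a consistent model ($\tilde\Psi\gets0$ if there is none)
\STATE $\hat u\gets\arg\min\big\{\tilde\Psi(u)+\frac1{2h}|x'+u-y|_2^2:\ |u|_2\leq\rho\big\}$
\RETURN $x^+=x'+\hat u/2$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:step}
Let $\gap_y(x)\leq E$ and $0<\eta\leq E$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:step} satisfies
\begin{equation}\label{eq:contr}
\gap_y(x^+)\leq\tfrac34\,\gap_y(x)+\eta .
\end{equation}
The algorithm queries one batch of at most $C|T|\log(2n|T|/\delta)$ points, and
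\begin{equation}\label{eq:T}
|T|\leq C\log\Big(\frac{2nE}{\eta}\Big(1+\frac G{\sqrt{LE}}\Big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
The size of the batch follows from \eqref{eq:batch}, and \eqref{eq:T} follows from \eqref{eq:tau0} and $\rho\leq\sqrt{E/L}$.

Let $p=p(y)$. The gradient of the smooth part of $f_y$ at $p$ belongs to $-\partial\psi(p)$, so that its norm is at most $dnG$. Since $L\leq1/h$, the function $f_y$ is $(2dnG+2\rho/h)$-Lipschitz on the ball with center $p$ and radius $\rho$. By \eqref{eq:gapdist} we have $|x-p|_2\leq\rho/\sqrt2$, while $|x'-x|_2\leq Eh/(8\rho)=\rho/32$. Hence
\begin{equation}\label{eq:shift}
|x'-p|_2\leq\rho,\qquad\gap_y(x')\leq\gap_y(x)+\eta/4 .
\end{equation}
With probability at least $1-\delta$ a consistent model exists, and \eqref{eq:M1}--\eqref{eq:M2} hold with $x'$ in place of $x$. The vector $\hat u$ minimizes
\[
U(u)=\tilde\Psi(u)+\frac1h\ip{x'-y}{u}+\frac1{2h}|u|_2^2
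\]
over $|u|_2\leq\rho$. From \eqref{eq:M1} we get $2\big(f_y(x^+)-f_y(x')\big)\leq U(\hat u)+\eta$. On the other hand, applying \eqref{eq:M2} to $w=p-x'$, we find
\[
U(\hat u)\leq U(w/2)\leq\frac12\Big(f(p)-f(x')+\frac1h\ip{x'-y}{w}+\frac{|w|_2^2}{2h}+\eta\Big)
=\frac{\eta-\gap_y(x')}2 .
\]
Therefore $\gap_y(x^+)\leq\frac34\gap_y(x')+\frac34\eta$, and \eqref{eq:contr} follows from \eqref{eq:shift}.
\end{proof}

The non-accelerated method is the iteration
\begin{equation}\label{eq:method}
x^{k+1}=\Step\Big(x^k,\,x^k,\,E_k,\,\frac{qE_k}8,\,\frac\delta{2(k+1)^2}\Big),\qquad E_k=\Big(1-\frac q8\Big)^k\Delta .
\end{equation}
If we disregard the random shift and the constraint $|u|_2\leq\rho$, it reads $x^{k+1}=x^k-\frac h2\tilde\sub^k$, where $\tilde\sub^k\in\partial\tilde\Psi(\hat u)$. Thus the step-size is constant, and the direction is a subgradient of the fitted model. For $\eps\in(0,1/2]$ we set
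\[
\ell=\log\Big(\frac{2n\kappa}\eps\Big(1+\frac G{\sqrt{L\Delta}}\Big)\Big).
\]

\begin{theorem}\label{thm:lin}
Let $f$ be as in \eqref{eq:f}, with $A$ a $d$-local matrix, and let $\sub$ be any selection of $\partial f$. For $\delta\in(0,1)$, let $(x^k)_{k\geq0}$ be generated by \eqref{eq:method} with the step-size \eqref{eq:h}. Then, with probability at least $1-\delta$,
\[
f(x^k)-f(x^*)\leq\Big(1-\frac q8\Big)^k\Delta\leq\Big(1-\frac c\kappa\Big)^k\Delta\qquad\forall k\geq0 .
\]
Each iteration with $E_k\geq\eps\Delta$ queries one batch of at most $C\ell\log(2n\kappa\ell/\delta)$ points.
\end{theorem}

\begin{proof}
Assume that $f(x^k)-f(x^*)\leq E_k$, which is true for $k=0$. Then $\gap_{x^k}(x^k)\leq E_k$. By Proposition~\ref{prop:step}, except with conditional probability $\delta/(2(k+1)^2)$,
\[
f(x^{k+1})\leq f_{x^k}(x^{k+1})\leq\tfrac34f(x^k)+\tfrac14\min f_{x^k}+qE_k/8 .
\]
We evaluate $f_{x^k}$ at $(1-q)x^k+qx^*$. By strong convexity,
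\[
\min f_{x^k}\leq(1-q)f(x^k)+qf(x^*)+\frac q2\Big(\frac qh-\mu(1-q)\Big)|x^k-x^*|_2^2 ,
\]
and the last term vanishes by \eqref{eq:h}. Hence
\[
f(x^{k+1})-f(x^*)\leq(1-q/4)E_k+qE_k/8=E_{k+1}.
\]
The failure probabilities add up to less than $\delta$. Finally, if $E_k\geq\eps\Delta$, then $k\leq C\kappa\ell$, and \eqref{eq:T} gives $|T|\leq C\ell$. This proves the bound on the batch.
\end{proof}

\begin{remark}\label{rem:comp}
For a given matrix $\tilde B$, the conditions \eqref{eq:cons} are linear in $\tilde v$ and in finitely many values of the functions $\tilde\varphi_j$. So are the monotonicity constraints and the bounds $|\tilde\varphi_j|\leq G$. If $A$ is known, we can take $\tilde B=A$, and line~5 of Algorithm~\ref{alg:step} is a linear program of polynomial size for fixed $d$. If $A$ is unknown, we can try the finitely many $d$-local matrices, which costs no queries but may take exponential time. Line~6 is an explicit convex problem and requires no queries either.
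\end{remark}

\section{Accelerated subgradient method}\label{sec:acc}
By Proposition~\ref{prop:step}, a few calls to Algorithm~\ref{alg:step} give an accurate approximation of $p(y)$. We can therefore add momentum to the point $y$, as in \cite{Gul,LMH}. The inner iterations start from $x^k$, because the extrapolated point may lie beyond a steep kink. The scheme is reported in Algorithm~\ref{alg:acc}.

\begin{algorithm}[ht]
\caption{Accelerated subgradient method}\label{alg:acc}
\begin{algorithmic}[1]
\STATE $\alpha\gets\sqrt q$, \ $N\gets\lceil\log_{4/3}(1600/q^2)\rceil$, \ $x^{-1}\gets x^0$
\FOR{$k=0,1,2,\dots$}
\STATE $\Delta_k\gets(1-\alpha/4)^{2k}\Delta$
\STATE $y^k\gets x^k+\frac{1-\alpha}{1+\alpha}(x^k-x^{k-1})$, \ $x\gets x^k$
\FOR{$l=1,\dots,N$}
\STATE $x\gets\Step\big(x,\ y^k,\ 50\Delta_k/q,\ q\Delta_k/128,\ \delta/(2N(k+1)^2)\big)$
\ENDFOR
\STATE $x^{k+1}\gets x$
\ENDFOR
\end{algorithmic}
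\end{algorithm}

\begin{theorem}\label{thm:acc}
Under the assumptions of Theorem~\ref{thm:lin}, with probability at least $1-\delta$ the sequence generated by Algorithm~\ref{alg:acc} satisfies
\[
f(x^{k+1})-f(x^*)\leq13\Big(1-\frac{\sqrt q}4\Big)^{2k}\Delta\qquad\forall k\geq0 .
\]
In particular, the accuracy $\eps\Delta$ is reached after at most $C\sqrt\kappa\log(2\kappa)\log(1/\eps)$ batches, each consisting of at most $C\ell\log(2n\kappa\ell/\delta)$ subgradients.
\end{theorem}

\begin{proof}
Let $\Phi(y)=h(\min f_y-f(x^*))$ be the rescaled Moreau envelope. Its gradient $\nabla\Phi(y)=y-p(y)$ is $1$-Lipschitz, and $\min\Phi=\Phi(x^*)=0$. It is $q$-strongly convex, since its conjugate equals $(hf)^*+\frac12|\cdot|_2^2$ up to a constant, and thus has a $1/q$-Lipschitz gradient. We define
\[
z^k=x^{k-1}+\frac{x^k-x^{k-1}}\alpha,\qquad V(x,z)=\Phi(x)+\frac q2|z-x^*|_2^2,\qquad V_k=V(x^k,z^k).
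\]
Note that $y^k=(x^k+\alpha z^k)/(1+\alpha)$. With probability at least $1-\delta$, every call to Algorithm~\ref{alg:step} that meets the hypotheses of Proposition~\ref{prop:step} satisfies \eqref{eq:contr}. On this event we prove by induction that
\begin{equation}\label{eq:ind}
V_k\leq2h\Delta_k,\qquad\gap_{y^k}(x^{k+1})\leq q\Delta_k/16 .
\end{equation}
Since $z^0=x^0$, we have $V_0\leq2\Phi(x^0)\leq2h\Delta$. Assume that the first inequality holds up to the index $k$, and the second up to $k-1$.

\textbf{Step 1: the inner loop.}
For any $y,y'$, the function $f_y-f_{y'}$ is affine with gradient $(y'-y)/h$. Using \eqref{eq:gapdist}, we obtain
\[
\gap_y(x)\leq\gap_{y'}(x)+\frac{|y-y'|_2\,|x-p(y)|_2}h\leq\gap_{y'}(x)+\frac{|y-y'|_2^2}h+\frac{\gap_y(x)}2 .
\]
By convexity, $|y^j-x^*|_2^2\leq2V_j/q$ for every $j$. If $k\geq1$, then $\Delta_{k-1}\leq2\Delta_k$, so that $|y^k-y^{k-1}|_2^2\leq24h\Delta_k/q$. Hence
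\[
\gap_{y^k}(x^k)\leq2\gap_{y^{k-1}}(x^k)+48\Delta_k/q\leq50\Delta_k/q .
\]
The final bound also holds for $k=0$, because $y^0=x^0$. It is preserved by \eqref{eq:contr}, so that Proposition~\ref{prop:step} applies to all the $N$ inner steps. We conclude that
\[
\gap_{y^k}(x^{k+1})\leq\Big(\frac34\Big)^N\frac{50\Delta_k}q+\frac{q\Delta_k}{32}\leq\frac{q\Delta_k}{16}.
\]

\textbf{Step 2: the outer loop.}
We drop the index $k$ from $x^k,y^k,z^k$, and we set
\[
w=\nabla\Phi(y),\qquad\bar x=p(y)=y-w,\qquad\bar z=x+\frac{\bar x-x}\alpha=(1-\alpha)z+\alpha y-\frac w\alpha .
\]
We have $\Phi(\bar x)\leq\Phi(y)-\frac12|w|_2^2$. We expand $|\bar z-x^*|_2^2$, and we use the convexity of the squared norm and the identities $q=\alpha^2$ and $\alpha(z-y)=y-x$. This gives Nesterov's classical estimate
\begin{align*}
V(\bar x,\bar z)&\leq(1-\alpha)\Big(\Phi(y)+\ip w{x-y}+\frac q2|z-x^*|_2^2\Big)\\
&\quad+\alpha\Big(\Phi(y)+\ip w{x^*-y}+\frac q2|y-x^*|_2^2\Big)\leq(1-\alpha)V_k .
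\end{align*}
Let $e=x^{k+1}-\bar x$, so that $\alpha z^{k+1}=\alpha\bar z+e$. Step~1 and \eqref{eq:gapdist} give $|e|_2\leq\frac\alpha4\sqrt{2h\Delta_k}$. The square root of a non-negative function with $1$-Lipschitz gradient is $2^{-1/2}$-Lipschitz. Applying this fact to $V$ as a function of $(x,\alpha z)$, we get
\[
\sqrt{V_{k+1}}\leq\sqrt{(1-\alpha)V_k}+|e|_2\leq\Big(1-\frac\alpha4\Big)\sqrt{2h\Delta_k}=\sqrt{2h\Delta_{k+1}} .
\]
This completes the proof of \eqref{eq:ind}.

\textbf{Step 3: function values and cost.}
We have
\[
|y^k-x^k|_2\leq\alpha|z^k-x^*|_2+\alpha|x^k-x^*|_2\leq2\sqrt{V_k}.
\]
The Lipschitz bound for $\sqrt\Phi$ then gives $\Phi(y^k)\leq(1+\sqrt2)^2V_k\leq12h\Delta_k$. Therefore
\[
f(x^{k+1})-f(x^*)\leq\frac{\Phi(y^k)}h+\gap_{y^k}(x^{k+1})\leq13\Delta_k .
\]
We stop at the first $k$ with $13\Delta_k\leq\eps\Delta$, which satisfies $k+1\leq C\sqrt\kappa\log(1/\eps)$. Up to this index $\Delta_k\geq\eps\Delta/26$, so that $|T|\leq C\ell$ by \eqref{eq:T}. Since $N\leq C\log(2\kappa)$, the stated cost follows from Proposition~\ref{prop:step}.
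\end{proof}

\begin{remark}
Suppose that $g$ is only convex, and that $f$ has a minimizer within a known distance $R$ of $x^0$. We can apply Theorem~\ref{thm:acc} to $f+\frac{\epsilon}{2R^2}|\cdot-x^0|_2^2$, with absolute accuracy $\epsilon/2$. Up to logarithmic factors, $1+\sqrt{LR^2/\epsilon}$ subgradients then suffice to minimize $f$ with absolute accuracy $\epsilon$.
\end{remark}

We finally turn to the penalties proposed in \cite{SCF}. They are positively homogeneous, so that one batch at one scale is enough for the whole run.

\begin{theorem}\label{thm:abs}
Under the assumptions of Theorem~\ref{thm:lin}, suppose that $\psi(x)=\sum_j\gamma_j|\ip{a_j}x|$, where the matrix $A$ and the weights $\gamma_j\in[0,G]$ are unknown. There is a method that uses at most
\[
\big\lceil\sqrt\kappa\log(16/\eps)\big\rceil+C\log(2n/\delta)
\]
subgradients and, with probability at least $1-\delta$, returns a point $x$ with $f(x)-f(x^*)\leq\eps\Delta$.
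\end{theorem}

\begin{proof}
Let $K=\lceil\sqrt\kappa\log(16/\eps)\rceil$, and let $\tau>0$ be a parameter to be chosen at the end.

\textbf{Step 1: the initial batch.}
We draw $x'$ uniformly in $\{|x|_\infty<\tau/d\}$, and we query the batch \eqref{eq:batch} centered at $x'$ with $T=\{\tau\}$. This takes at most $C\log(2n/\delta)$ calls, whatever the value of $\tau$. We work on the event of Lemma~\ref{lem:probe}. We select a consistent model of the form $\tilde\varphi_j(s)=\tilde\gamma_j\sign(\ip{b_j}{x'}+s)$, with $\tilde\gamma_j\in[0,G]$ and the convention $\sign(0)=1$. This is possible because the true model has this form. Set $\tilde\psi(x)=\sum_j\tilde\gamma_j|\ip{b_j}x|$. After merging parallel rows,
\[
\psi(x)-\tilde\psi(x)=\sum_{a\in\mathcal R}\beta_a|\ip ax|
\]
for some real numbers $\beta_a$. Almost surely, $0<|\ip a{x'}|<\tau$ for all non-zero integer vectors $a$ with $|a|_1\leq d$. In that case $\theta_a(s)=\beta_a\sign(\ip a{x'}+s)$ for $s\in\tau\Z$. For $k=-1$ or for $k=0$, the values of $\theta_a$ at $k\tau,\dots,(k+r)\tau$ are $-\beta_a,\beta_a,\dots,\beta_a$. Then $|D_\tau^r\theta_a(k\tau)|=2|\beta_a|$, and Lemma~\ref{lem:diff} gives $|\beta_a|\leq CL\tau$.

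Consequently, for $\omega=CnL\tau$ with a suitable $C$, the following two facts hold. First, $\psi-\tilde\psi$ is $\omega$-Lipschitz. Second, if $y'$ is uniform in the ball with center $y$ and radius $\tau$, then almost surely
\begin{equation}\label{eq:grad}
|\sub(y')-\nabla\tilde\psi(y')-\nabla g(y)|_2\leq\omega .
\end{equation}

\textbf{Step 2: the iteration.}
Let $\tilde f=g+\tilde\psi$. The accelerated forward-backward method starts from $\tilde x^{-1}=\tilde x^0=x^0$ and sets
\[
\tilde y^k=\tilde x^k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\tilde x^k-\tilde x^{k-1}),\qquad
\tilde x^{k+1}=\mathrm{prox}_{\tilde\psi/L}\Big(\tilde y^k-\frac1L\nabla g(\tilde y^k)\Big).
\]
By \cite[Theorem~10.42]{Beck} and strong convexity, it satisfies
\[
\tilde f(\tilde x^K)-\min\tilde f\leq2(1-\kappa^{-1/2})^K\big(\tilde f(x^0)-\min\tilde f\big).
\]
Our method is this iteration with $\nabla g$ replaced by the estimate in \eqref{eq:grad}, at the cost of one call per step. Let $x^k$ be its iterates. The forward-backward map is non-expansive, so that $d_k=\max_{j\leq k}|x^j-\tilde x^j|_2$ satisfies $d_{k+1}\leq3d_k+\omega/L$. Hence $d_K\leq3^K\omega/L$.

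Since $f-\tilde f$ is $\omega$-Lipschitz and $\omega|x-x^*|_2\leq\frac12(f(x)-f(x^*))+\omega^2/\mu$, we have
\[
f(x)-\min f\leq2\big(\tilde f(x)-\min\tilde f\big)+2\omega^2/\mu\qquad\forall x\in\R^n .
\]
The same holds with $f$ and $\tilde f$ exchanged. Therefore
\[
f(\tilde x^K)-f(x^*)\leq8(1-\kappa^{-1/2})^K\Delta+\frac{10\omega^2}\mu\leq\frac{\eps\Delta}2+\frac{10\omega^2}\mu .
\]
We take $\tau$ so small that $10\omega^2/\mu\leq\eps\Delta/4$. Then $|\tilde x^K-x^*|_2\leq\sqrt{2\Delta/\mu}$. Since $|\nabla g(x^*)|_2\leq dnG$, we get
\[
f(x^K)-f(\tilde x^K)\leq\big(2dnG+L\sqrt{2\Delta/\mu}+Ld_K\big)\,d_K .
\]
Decreasing $\tau$ further, in terms of the known parameters only, we make the right-hand side smaller than $\eps\Delta/4$. The point $x^K$ then has the required accuracy.
\end{proof}

\begin{remark}\label{rem:lower}
Two lower bounds of Woodworth and Srebro \cite{WS}, which we use with two summands, delimit these results. Both apply to randomized methods, in a dimension that is polynomial in the parameters.

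By \cite[Theorem~8]{WS}, if $\kappa>322$ and $\eps<1/(60\sqrt\kappa)$, reaching the expected relative accuracy $\eps$ on smooth strongly convex functions takes $\Omega\big(\sqrt\kappa\log(1/(\eps\sqrt\kappa))\big)$ calls. Thus, for fixed $d$ and $\eps\leq1/\kappa$ in this range, Theorem~\ref{thm:acc} is optimal up to logarithmic factors, and the leading term in Theorem~\ref{thm:abs} has the optimal order.

By \cite[Theorem~6]{WS}, on Lipschitz strongly convex functions the number of calls grows at least like $\eps^{-1/2}$. The hard instances have the form \eqref{eq:f}, with $g$ quadratic and with rows built from an unknown orthonormal system. Hence Theorem~\ref{thm:acc} fails for arbitrary unknown real matrices $A$.
\end{remark}

\section*{Conclusions}
We extended the linear convergence theorem of \cite{SCF} from the $\ell_1$-norm to arbitrary convex Lipschitz penalties composed with a sparse integer matrix. The method needs neither the minimal-norm subgradient, nor the position of the kinks, nor the matrix. Its accelerated version has the optimal dependence on the condition number up to logarithms.

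For general $\psi_j$ the convergence is linear in the number of batches, but the size of a batch grows with $\log(1/\eps)$. The total number of calls is thus of order $\log^2(1/\eps)\log\log(1/\eps)$ as $\eps\to0$. We proved the order $\log(1/\eps)$ only for weighted absolute values, and we do not know whether it holds in general with a polylogarithmic dependence on $n$. It also remains open to obtain constants that are polynomial in $d$, to treat sparse matrices with arbitrary real entries, and to fit the model in polynomial time when $A$ is unknown.

\end{document}
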